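# Optimal error rates for classification based on prototypes with spheres of influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of classifiers defined by prototypes with spheres of influence. On a bounded metric space whose covering numbers have order $\eta^{-D}$, their bound has order $L^D/m$, up to logarithms. Here $m$ is the sample size, and $L$ is the sum of the reciprocal radii of the spheres divided by the margin. We determine how far the exponent $D$ can be reduced when the number and positions of the prototypes are unrestricted. It can always be replaced by $2D/(D+2)$, and we construct a space on which this is optimal. It can never be reduced below $D/(D+1)$. On a bounded subset of $\mathbb R^D$ with non-empty interior, the optimal exponent is $2D/(D+3)$ for the Euclidean norm and $D/(D+1)$ for every polyhedral norm. In these three cases, for large $L$ and data separable with the given margin, we find the best expected error of any learning algorithm, up to constant factors that depend on the space.

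*Keywords:* Classification, learning, generalization error, lower bounds

## 1. Introduction

Learning Vector Quantization [17] and related methods classify a point by comparing it with a set of labeled prototypes. Margin-based error bounds for such methods, such as that of [11], typically grow polynomially with the number of prototypes. Anthony and Ratsaby [4] introduced a classifier in which each prototype acts on the points of its 'sphere of influence', the ball that extends as far as the nearest prototype of the other label. Their error bound involves the number of prototypes explicitly only through a logarithm. Its main term is a covering number of the input space at a scale proportional to $1/L$, where $L=R/\gamma$, $R$ is the sum of the reciprocal radii and $\gamma$ is the margin. In dimension $D$ this term has order $L^D$, as it does for general Lipschitz classifiers [14, 19].

In this paper we find the correct power of $L$. Like Anthony and Ratsaby, we work in a bounded space and allow any finite set of points to serve as prototypes. The worst exponent over all spaces of dimension $D$ turns out to be $2D/(D+2)$, and no such space admits an exponent below $D/(D+1)$. For integer $D$, every value in this range occurs. For a subset of $\mathbb R^D$ with non-empty interior, the exponent is $2D/(D+3)$ under the Euclidean norm and $D/(D+1)$ under any polyhedral norm, such as $\ell_1$ or $\ell_\infty$. So, for $D\ge2$, an arbitrarily small distortion of the metric changes the exponent. The lower bounds apply to every learning algorithm.

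Several earlier results are relevant. After normalization, the discriminant functions are convex combinations of simple functions, so general results on convex hulls [6, 9, 18] apply. These give the larger exponent $2(D+1)/(D+3)$. The exponent $2D/(D+3)$ is familiar from the approximation of zonoids [20] and from the entropy of shallow ReLU networks [23], and our Euclidean upper bound adapts an idea of Matoušek [20]. Recently, learning with a margin in abstract spaces has been studied in [5], and discrepancy arguments have given dimension-free bounds for single balls with a margin in $L_p$ [16].

Lower bounds for neural networks use the freedom to choose the sign and the bias of each unit. That freedom is absent here: every radius is dictated by the other prototypes, and no sphere may contain a prototype of the opposite label. The main step in our Euclidean lower bound is to construct a continuous distribution of prototypes which obeys these rules and whose influences cancel exactly on a small ball. Perturbing it restores the freedom to choose signs. In the general and Euclidean upper bounds, the same rules help us to avoid a logarithmic loss.

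## 2. Spheres of influence and cones

Let $(\mathcal X,d)$ be a metric space of diameter at most 1. A set of prototypes is a union $\Pi=\Pi^+\cup\Pi^-$ of two disjoint, finite, non-empty subsets of $\mathcal X$. The radius of $p\in\Pi^\pm$ is $r(p)=d(p,\Pi^\mp)$. Following [4], define

$$f_\Pi(x)=\sum_{p\in\Pi^+}\left[1-\frac{d(x,p)}{r(p)}\right]_+-\sum_{p\in\Pi^-}\left[1-\frac{d(x,p)}{r(p)}\right]_+,\qquad R(\Pi)=\sum_{p\in\Pi}\frac1{r(p)},$$

where $[z]_+=\max(z,0)$. The classifier is $h_\Pi=\mathrm{sgn}(f_\Pi)$. Note that $|f_\Pi|\le|\Pi|\le R(\Pi)$.

By a *cone* we mean a function

$$g_{p,r}(x)=[r-d(x,p)]_+,\qquad p\in\mathcal X,\quad 0\le r\le1.$$

Cones are 1-Lipschitz, and $\|g_{p,r}-g_{p',r'}\|_\infty\le d(p,p')+|r-r'|$. Let $\mathcal G$ be the class of all normalized discriminants $f_\Pi/R(\Pi)$. Each is a convex combination of the functions $\pm g_{p,r(p)}$, $p\in\Pi$. A margin $\gamma$ for $f_\Pi$ is a margin $1/L$ for the normalized discriminant, where $L=R(\Pi)/\gamma$.

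Throughout, $c$ and $C$ denote positive constants that may depend on the space and may change from line to line. We write $\mathcal N(\mathcal X,\eta,d)$ for the smallest size of an $\eta$-cover of $\mathcal X$. We say that $\mathcal X$ has *dimension* $D>0$ if

$$c\eta^{-D}\le\mathcal N(\mathcal X,\eta,d)\le C\eta^{-D}\qquad(0<\eta\le1).$$

## 3. Generalization error and shattering

### 3.1. The learning model

A sample $\mathbf z=((x_i,b_i))_{i=1}^m$ is drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$. We adopt the usual measurability conventions. The error of a classifier and the margin error of a discriminant are

$$\mathrm{er}_P(h)=P(h(x)\ne b),\qquad \mathrm{er}^\gamma_{\mathbf z}(f)=\frac1m|\{i:b_if(x_i)<\gamma\}|.$$

Call $P$ *$L$-separable* if some $f\in\mathcal G$ satisfies $bf(x)\ge1/L$ almost surely. The best expected error attainable for such distributions is

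$$\mathcal E(m,L)=\inf_{\mathcal A}\ \sup_{P\ L\text{-separable}}\mathbb E\,\mathrm{er}_P(\mathcal A(\mathbf z)).$$

The infimum is over all learning algorithms, whether or not they use prototypes.

### 3.2. Shattering and some known results

A finite set $S\subseteq\mathcal X$ is *$L$-shattered* by a class of functions, with *witness* $s:S\to\mathbb R$, if for every $b\in\{-1,1\}^S$ some $f$ in the class satisfies

$$b(x)(f(x)-s(x))\ge1/L\qquad(x\in S).$$

Let $V^*(L)$ be the largest size of a set that is $L$-shattered by $\mathcal G$; this is the fat-shattering dimension at scale $1/L$. Define $V(L)$ in the same way, but with the witness required to be zero. We say that $\mathcal X$ has *exponent* $\alpha$ if, for all sufficiently large $L$,

$$cL^\alpha\le V(L)\le V^*(L)\le CL^\alpha .$$

We use the following known results.

**Theorem 3.1.** *Suppose that $V^*(L)$ is finite for every $L$.*

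*(i) For every $P$, $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $f\in\mathcal G$ and $L\ge1$,*

$$\mathrm{er}_P(\mathrm{sgn} f)\le3\,\mathrm{er}^{1/L}_{\mathbf z}(f)+\frac Cm\left((1+V^*(16L))\ln^2(2mL)+\ln\frac1\delta\right).$$

*(ii) $\mathcal E(m,L)\le V(L)/(m+1)$.*

Part (i) is [4, Theorem 3.1] combined with the covering-number bound of [1], in the form given in [3, Theorem 12.8]. Part (ii) is the one-inclusion bound [15], applied to a partial concept class as in [2].

We also need a consequence of the Sauer–Shelah lemma [3]. Since $\sum_{i\le n/10}\binom ni<2^{n/2}$, any family of at least $2^{n/2}$ labelings of $n$ points induces every labeling on some subset of at least $n/10$ points.

Finally, suppose that $S$ is $L$-shattered by convex combinations of functions $\pm g$, with $g$ in some set $\Gamma$. Then

$$\|w\|_1\le L\sup_{g\in\Gamma}|\langle w,g\rangle|\qquad\text{for all }w\in\mathbb R^S,\tag{1}$$

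where $\langle w,g\rangle=\sum_{x\in S}w(x)g(x)$. Indeed, functions $f,f'$ corresponding to the signs of $w$ and to their opposites satisfy $\langle w,f-f'\rangle\ge2\|w\|_1/L$.

## 4. Upper bounds for the class of discriminants

### 4.1. General metric spaces

By (1), it is enough to find a vector $w$ that is nearly orthogonal to the relevant cones. We do this by Gaussian partial colouring and chaining, as in discrepancy theory [13, 21]. First we use the definition of the spheres of influence to fix all the radii approximately.

**Lemma 4.1.** *Suppose that $\mathcal N(\mathcal X,\eta,d)\le A\eta^{-D}$ for $0<\eta\le1$, and let $0\le\kappa\le1$. Suppose that for every sufficiently large $n$ and every $n$-point set $S$, there are $q\ge cn$ vectors $v_i\in\mathbb R^S$, with disjoint supports and $\|v_i\|_1=1$, such that the map $\Lambda g=(\langle v_i,g\rangle)_{i=1}^q$ satisfies*

$$\|\Lambda g\|_\infty\le Cn^{-1/D},\qquad\|\Lambda g\|_1\le Cn^{\kappa-1/D}$$

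*for every cone $g$. Then $V^*(L)\le CL^\alpha$ for $L\ge1$, where $1/\alpha=1+1/D-\kappa/2$.*

**Proof:** Let a set of $n_0$ points be $L$-shattered by $\mathcal G$. We may assume that $n_0$ is large. Put $\eta=(4A/n_0)^{1/D}$, take an $\eta$-cover of size at most $n_0/4$, and assign each point of $\mathcal X$ to a nearest point of the cover. The *type* of $\Pi$ is the pair $(N^+,N^-)$ of images of $\Pi^+$ and $\Pi^-$.

There are at most $2^{n_0/2}$ types, so one type accounts for at least $2^{n_0/2}$ labelings. By the Sauer–Shelah lemma, the normalized discriminants of this type $L$-shatter a subset $S$ of size $n\ge n_0/10$. All the cones they use belong to

$$\Gamma=\{g_{p,r}:\ |r-d(p,N^+)|\le\eta\ \text{ or }\ |r-d(p,N^-)|\le\eta\}.$$

For $j\ge0$, partition $\mathcal X$ into at most $Cn4^{jD}$ sets of diameter at most $2\cdot4^{-j}\eta$. As $p$ ranges over one of these sets, the permitted radii lie in two intervals of length $4\eta$. Hence $\Gamma$ has a $3\cdot4^{-j}\eta$-cover $\Gamma_j\subseteq\Gamma$ in the sup-norm, with $|\Gamma_j|\le Cn4^{j(D+1)}$.

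Let $\Delta_0=\Lambda\Gamma_0$. For $j\ge1$, let $\Delta_j$ consist of the vectors $\Lambda(g-g')$, where $g\in\Gamma_j$ and $g'$ is a chosen nearest element of $\Gamma_{j-1}$. Since $\|a\|_2^2\le\|a\|_1\|a\|_\infty$, we have

$$\|a\|_2\le C2^{-j}n^{\kappa/2-1/D}\qquad(a\in\Delta_j).$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$. Šidák's inequality [22] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So, for a sufficiently large constant $K$, the event

$$|\langle\xi,a\rangle|\le K(j+1)\|a\|_2\quad\text{for all }j\ge0,\ a\in\Delta_j\tag{2}$$

has probability at least

$$\prod_{j\ge0}\left(1-e^{-K^2(j+1)^2/2}\right)^{Cn4^{j(D+1)}}>e^{-q/25}.$$

The function $\|\xi\|_1$ is $\sqrt q$-Lipschitz and has mean $q\sqrt{2/\pi}$. By Gaussian concentration, it is less than $q/2$ with probability at most $e^{-q/25}$. We can therefore choose $\xi$ satisfying (2) with $\|\xi\|_1\ge q/2$.

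Put $w=\sum_i\xi_iv_i$, so that $\|w\|_1\ge q/2$. Summing (2) along chains gives $|\langle w,g\rangle|\le Cn^{\kappa/2-1/D}$ for all $g\in\bigcup_j\Gamma_j$, and hence for all $g\in\Gamma$. Now (1) gives $n^{1+1/D-\kappa/2}\le CL$. □

**Theorem 4.2.** *If $\mathcal N(\mathcal X,\eta,d)\le A\eta^{-D}$ for $0<\eta\le1$, then $V^*(L)\le CL^{2D/(D+2)}$ for $L\ge1$.*

**Proof:** Given $n$ points, partition $\mathcal X$ into at most $n/2$ sets of diameter at most $Cn^{-1/D}$, and pair off the points within each set. This gives at least $n/4$ disjoint pairs. Let $v_i$ have entries $1/2$ and $-1/2$ on the $i$th pair. Since cones are 1-Lipschitz, Lemma 4.1 applies with $\kappa=1$. □

### 4.2. The Euclidean norm

We use the spanning path theorem of Chazelle and Welzl [10, 26]: for $D\ge2$, any $n$ points in $\mathbb R^D$ can be ordered so that every Euclidean ball and every half-space separates at most $Cn^{1-1/D}$ consecutive pairs.

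**Theorem 4.3.** *If $\mathcal X\subseteq\mathbb R^D$ has the Euclidean metric and $D\ge2$, then $V^*(L)\le CL^{2D/(D+3)}$ for $L\ge1$.*

**Proof:** Order an $n$-point set in this way. Integrating the number of separated pairs over coordinate half-spaces shows that the path through the points has length at most $Cn^{1-1/D}$. Form $\lfloor n/(D+2)\rfloor$ disjoint blocks of $D+2$ consecutive points. At least half of them have diameter at most $Cn^{-1/D}$, and we keep only these.

On the $i$th block, choose $v_i$ orthogonal to all affine functions, with $\|v_i\|_1=1$. Then $|\langle v_i,g\rangle|\le Cn^{-1/D}$ for every 1-Lipschitz function $g$.

For a unit vector $\theta$, the function $g(x)=|\theta\cdot(x-p)|$ is affine on all but $Cn^{1-1/D}$ blocks. Therefore

$$\|\Lambda g\|_1\le Cn^{1-2/D}.\tag{3}$$

The average of these functions over $\theta$ is a constant multiple of $|x-p|$, so (3) also holds for $g(x)=|x-p|$.

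A cone $g_{p,r}$ vanishes on blocks outside its ball and equals $r-|x-p|$ on blocks inside it. At most $Cn^{1-1/D}$ blocks remain. So (3) holds for cones, and Lemma 4.1 applies with $\kappa=1-1/D$. □

### 4.3. Polyhedral norms

A norm is *polyhedral* if $\|x\|=\max_{u\in\mathcal U}u\cdot x$ for a finite symmetric set $\mathcal U$. In this case we approximate all cones by a single linear space. The argument uses dyadic boxes, a standard device in discrepancy theory [21]. Write

$$M_z(y)=\max(0,y_1-z_1,\dots,y_D-z_D).$$

**Lemma 4.4.** *Let $y^1,\dots,y^n\in[0,1)^D$, and let $\eta\le1$ be a power of 2. There is a subspace $W\subseteq\mathbb R^n$ of dimension at most $C\eta^{-D}$ such that, for every $z\in[0,1)^D$, the vector $(M_z(y^a))_{a=1}^n$ is within $\ell_1$-distance $Cn\eta^{D+1}$ of $W$.*

**Proof:** Identify functions with their vectors of values. Let $z^{(l)}$ be $z$ rounded down to the grid of spacing $2^{-l}\eta$. Put the $\eta^{-D}$ possible vectors $M_{z^{(0)}}$ into $W$.

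Fix $l\ge1$ and set $h=2^{-l}\eta$. The difference $M_{z^{(l-1)}}-M_{z^{(l)}}$ is a sum of at most $D$ vectors $M_{z'}-M_{z'+he_i}$, with $z'\in h\mathbb Z^D\cap[0,1)^D$. We treat $i=1$; the other directions are symmetric. Define

$$v(y,s)=(1-y_1+s,\ 1-y_1+y_2+s,\ \dots,\ 1-y_1+y_D+s).$$

For $B\subseteq\mathbb R^D$, let $J(B)\in\mathbb R^n$ have coordinates $\int_0^h1_B(v(y^a,s))\,ds$. Then $J$ is non-negative and additive, and $\|J(\mathbb R^D)\|_1=hn$. Differentiating $M_{z'+se_1}$ in $s$ gives

$$M_{z'}-M_{z'+he_1}=J(B),\qquad B=\prod_i[0,\zeta_i),\quad\zeta=v(z',0)\in h\mathbb Z^D\cap(0,2)^D.$$

Let $q=(D+1)l$. Call a product of dyadic intervals in $[0,2)^D$ *small* if all its side lengths are in $\{h,2h,\dots,2^{q-1}h\}$. Call it *long* if one side has length $2^qh$ and the others have length $h$.

Each $[0,\zeta_i)$ consists of an initial interval whose length is a multiple of $2^qh$, followed by at most $q$ shorter dyadic intervals. Thus $B$ is a disjoint union of long boxes and at most $q^D$ small boxes.

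Put $J(Q)$ into $W$ for every long box $Q$. The number of these is at most

$$D(2/h)^D2^{-q}=D2^D\eta^{-D}2^{-l}.$$

Also put $J(Q)$ into $W$ for every small box with $\|J(Q)\|_1>l^2\eta^Dq^Dhn$. Each point lies in at most $q^D$ small boxes, so there are at most $\eta^{-D}/l^2$ such boxes. The distance from $J(B)$ to $W$ is now at most $q^{2D}l^22^{-l}n\eta^{D+1}$.

Summing the dimensions and the errors over all $l$ and the $D$ directions proves the lemma, since $M_{z^{(l)}}\to M_z$. □

**Theorem 4.5.** *If $\mathcal X\subseteq\mathbb R^D$ has the metric of a polyhedral norm, then $V^*(L)\le CL^{D/(D+1)}$ for $L\ge1$.*

**Proof:** Assume $0\in\mathcal X$. We have $g_{p,r}(x)=\max(r,\|x-p\|)-\|x-p\|$. This is a difference of two maxima of affine functions $a_i(x)=u_i\cdot x-t_i$, with $u_i\in\mathcal U\cup\{0\}$ and $|t_i|\le1$.

We reduce to maxima of $D+1$ functions, following Wang and Sun [25]. Consider a maximum over an index set $I$ with $|I|\ge D+2$. By Radon's theorem, there are disjoint non-empty $I_1,I_2\subseteq I$ such that a convex combination of the $a_i$ over $I_1$ exceeds one over $I_2$ by a non-negative constant. Hence $\max_{I\setminus I_2}a_i\ge\min_{I_2}a_i$ everywhere. It follows that

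$$\sum_{I'\subseteq I_2}(-1)^{|I'|}\max_{i\in(I\setminus I_2)\cup I'}a_i=0,$$

because at each point the terms cancel in pairs on adding or removing an index that attains the minimum over $I_2$. This expresses the maximum over $I$ through maxima over proper subsets.

By iteration, each cone is a signed sum of at most $C$ maxima of $D+1$ such functions, with repetitions allowed. Each of these has the form

$$\max_{0\le i\le D}a_i(x)=a_0(x)+5M_z(y(x)),$$

where $y_i(x)=((u_i-u_0)\cdot x+2)/5$ and $z_i=(t_i-t_0+2)/5$ lie in $[0,1)$. Only finitely many maps $y$ arise.

Let $S$ be $L$-shattered, with $n=|S|$ large. Apply Lemma 4.4 to the image of $S$ under each map $y$, counted with multiplicity. Let $W$ be the sum of the resulting spaces and the space of affine functions. For a suitable $\eta$ of order $n^{-1/D}$, we have $\dim W\le n/2$, and every cone is within $\ell_1$-distance $Cn^{-1/D}$ of $W$.

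A vertex $w$ of the polytope $[-1,1]^S\cap W^\perp$ has at least $n/2$ coordinates equal to $\pm1$. It satisfies $|\langle w,g\rangle|\le Cn^{-1/D}$ for every cone $g$. By (1), $n^{1+1/D}\le CL$. □

## 5. Lower bounds for the class of discriminants

### 5.1. Two ways of placing prototypes

The simplest construction puts a prototype at each point to be classified.

**Theorem 5.1.** *If $\mathcal X$ has dimension $D$, then $V(L)\ge cL^{D/(D+1)}$ for large $L$.*

**Proof:** A maximal separated set is a cover, so there are $n+1$ points at mutual distances at least $cn^{-1/D}$. Label the first $n$ arbitrarily, and label the last so that both labels occur. Take these points as $\Pi$. No prototype lies in an open sphere of the opposite label, so each is classified with margin at least 1. Also, $R(\Pi)\le Cn^{1+1/D}$. □

For stronger bounds we use many overlapping spheres. Fix disjoint, non-empty compact sets $Q^+,Q^-$ that contain no isolated point of $\mathcal X$. For $p\in Q^\pm$, put $r_Q(p)=d(p,Q^\mp)$. Call a finite signed measure $\mu$ on $Q^+\cup Q^-$ *admissible* if it is non-negative on $Q^+$ and non-positive on $Q^-$. Write $\|\mu\|$ for its total variation, and set

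$$F_\mu(x)=\int g_{p,r_Q(p)}(x)\,d\mu(p).$$

**Lemma 5.2.** *Suppose that $\mu$ is admissible and $b_jF_\mu(x_j)\ge1$ for $j=1,\dots,n$, where $b_j\in\{-1,1\}$. Then there is a set of prototypes $\Pi$ with $b_jf_\Pi(x_j)\ge n$ for all $j$ and $R(\Pi)\le Cn\|\mu\|$. The constant depends only on $d(Q^+,Q^-)$.*

**Proof:** Cones are bounded by 1, so $\|\mu\|\ge1$. By Carathéodory's theorem we may assume that $\mu$ consists of at most $n+1$ atoms, without changing $\|\mu\|$ or the values $F_\mu(x_j)$.

Allow repeated prototypes for the moment, and give points of $Q^\pm$ the label $\pm1$. At each atom $p$, place $\lceil6n\,r_Q(p)|\mu(\{p\})|\rceil$ prototypes. For each atom, place one further prototype at a nearest point of the opposite set $Q^\mp$. The prototypes at an atom $p$ then have radius exactly $r_Q(p)$, and every radius is at least $d(Q^+,Q^-)$.

The discriminant differs from $6nF_\mu$ by at most $2(n+1)\le4n$, so its margins are at least $2n$. The reciprocal radii sum to at most

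$$6n\|\mu\|+\frac{2(n+1)}{d(Q^+,Q^-)}.$$

The margins and the radii depend continuously on the positions of the prototypes. A sufficiently small perturbation makes the prototypes distinct and gives the result. □

### 5.2. An extremal metric space

The next construction builds a Hadamard matrix into the metric at every scale.

**Theorem 5.3.** *For every $D>0$, there is a compact space of dimension $D$ on which $V(L)\ge cL^{2D/(D+2)}$ for large $L$.*

**Proof:** Let $\lambda=2^{-1/D}$ and $Y=\{0,1\}^{\mathbb N}$. Give two distinct sequences distance $\lambda^j$ if their longest common prefix has length $j$. Define

$$K(x,p)=\frac{1-\lambda}4\sum_{j\ge1}\lambda^j(-1)^{x_1p_1+\cdots+x_jp_j+p_{j+1}}.$$

Then $|K|\le1/4$. Changing either argument after its first $i$ digits affects only the terms with $j\ge i$, so $K$ is 1-Lipschitz in each argument.

Let $\mathcal X$ consist of three copies $Y_0,Y_+,Y_-$ of $Y$. Every point of $Y_+$ is at distance 1 from every point of $Y_-$, and

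$$d(x,p)=\tfrac34-K(x,p)\qquad(x\in Y_0,\ p\in Y_+\cup Y_-).$$

Distances between different copies lie in $[1/2,1]$ and are 1-Lipschitz in each endpoint within its copy. Distances within a copy are at most 1. These facts give the triangle inequality. The space is compact, has no isolated points, and has dimension $D$.

Take $Q^\pm=Y_\pm$. Then $r_Q=1$, and $g_{p,1}(x)=1/4+K(x,p)$ for $x\in Y_0$.

Let $n=2^j$, and let $S\subseteq Y_0$ consist of the $n$ sequences that vanish after position $j$. The matrix $H=((-1)^{x\cdot p})_{x,p\in\{0,1\}^j}$ is symmetric and satisfies $H^2=nI$. Given $b\in\{-1,1\}^S$, define

$$\psi(p)=\frac4{(1-\lambda)\lambda^j}(-1)^{p_{j+1}}(Hb)(p_1,\dots,p_j).$$

Integrate $(1/4+K(x,p))\psi(p)$ with respect to the uniform probability measure on $Y$. The constant term vanishes on averaging over $p_{j+1}$. For $i\ne j$, the $i$th term of $K$ vanishes on averaging over $p_{\max(i,j)+1}$. For $x\in S$, the remaining term gives $(H^2b)(x)/n=b(x)$.

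Place the positive part of $\psi\,dp$ on $Y_+$ and its negative part, with its sign, on $Y_-$. This gives an admissible measure $\mu$ with $F_\mu=b$ on $S$. Since $\|Hb\|_2=n$, the Cauchy–Schwarz inequality gives

$$\|\mu\|\le C\lambda^{-j}n^{-1/2}\|Hb\|_2=Cn^{1/D+1/2}.$$

By Lemma 5.2, $V(Cn^{1/D+1/2})\ge n$ whenever $n$ is a power of 2. □

### 5.3. The Euclidean norm

Let $D\ge2$, and let $\mathcal X\subseteq\mathbb R^D$ have non-empty interior. We choose coordinates in which the interior contains the closed ball of radius 2 about the origin. This change of scale affects cones and $R(\Pi)$ only by constant factors.

Let $U$ be the open unit ball and $\mathbb S$ the unit sphere, and fix $e\in\mathbb S$. Let $\Theta^+\subseteq\mathbb S$ consist of the directions at angle at most $10^\circ$ from $e$, and let $\Theta^-$ consist of those at angle at least $80^\circ$. Put

$$Q^\pm=\{s\theta:\theta\in\Theta^\pm,\ |s-1|\le0.04\}\ \cup\ 2\Theta^\mp .$$

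The outer parts serve to fix the radii. Since $2\sin35^\circ-0.08>1.04$, we have $r_Q(s\theta)=2-s$ on both inner parts.

We examine the corresponding cones on the small ball $\rho U$. Writing $s=1+\rho t/2$, we have

$$g_{s\theta,2-s}(\rho x)=\rho\,[\phi_\rho(x,\theta,t)]_+,\qquad\phi_\rho(x,\theta,t)=\frac{2-s-|\rho x-s\theta|}\rho .$$

For bounded $x,t$ and small $\rho$, the function $\phi_\rho$ is smooth in all its variables, including $\rho$, and $\phi_0=\theta\cdot x-t$. It is positive precisely when

$$t<\tau_\rho(x,\theta):=\frac{2\theta\cdot x-\rho|x|^2}{2-\rho\,\theta\cdot x}.$$

For a compactly supported finite signed measure $\mu$ on $\mathbb S\times\mathbb R$, define

$$T_\rho\mu(x)=\int[\phi_\rho(x,\theta,t)]_+\,d\mu(\theta,t)\qquad(x\in U).$$

We identify a function $\psi$ with the measure $\psi\,d\theta\,dt$. Call $\mu$ *correctly signed* if it is non-negative on $\Theta^+\times\mathbb R$, non-positive on $\Theta^-\times\mathbb R$, and zero elsewhere. If also $\rho>0$ and $\rho|t|\le0.08$ on its support, then its image $\mu'$ under $(\theta,t)\mapsto s\theta$ is admissible, and

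$$F_{\mu'}(\rho x)=\rho\,T_\rho\mu(x).\tag{4}$$

We first solve $T_\rho\psi=F$ without regard to signs. The method is the usual perturbation of Fourier inversion for generalized Radon transforms; see Beylkin [7]. Write $H^\sigma$ for the $L_2$-Sobolev space of order $\sigma$. Put $\Omega=\mathbb S\times(-4,4)$ and $\nu=3(D+1)/2$.

**Lemma 5.4.** *For all sufficiently small $\rho\ge0$, there is a linear map $E_\rho:H^\nu(U)\to H^D(\Omega)$, with norm bounded independently of $\rho$, such that $T_\rho E_\rho F=F$. Every $E_\rho F$ is supported in $\Theta^-\times[-7/2,7/2]$.*

**Proof:** We use the standard Sobolev estimate for pseudodifferential operators [24, Chapter II]. Suppose that a smooth function $\tilde a(x,y,\xi)$ vanishes for $(x,y)$ outside a fixed compact set and satisfies

$$|\partial_{x,y}^{\beta}\partial_\xi^{\beta'}\tilde a|\le C_{\beta\beta'}(1+|\xi|)^{\ell-|\beta'|}.\tag{5}$$

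Then $F\mapsto\iint e^{i(x-y)\cdot\xi}\tilde a\,F(y)\,dy\,d\xi$ maps $H^\sigma$ to $H^{\sigma-\ell}$ for every real $\sigma$. Its norm is at most a constant times the largest of finitely many of the $C_{\beta\beta'}$.

We first transfer this estimate to operators of the form

$$A_\rho F(x)=\int_{\mathbb S}\int_0^\infty\!\!\int e^{i\lambda(\tau_\rho(x,\theta)-\tau_\rho(y,\theta))}\,a(\rho,x,y,\theta,\lambda)F(y)\,dy\,\lambda^{D-1}d\lambda\,d\theta.\tag{6}$$

Here $a$ is smooth and vanishes for $(x,y)$ outside a compact subset of $2U\times2U$. We assume that it has *order* $\ell$: every derivative of order $j$ in $\lambda$, and of any order in the other variables, is $O((1+\lambda)^{\ell-j})$.

Make Kuranishi's substitution

$$\xi=\lambda\int_0^1\nabla_x\tau_\rho(y+v(x-y),\theta)\,dv,$$

which turns the phase into $(x-y)\cdot\xi$. At $\rho=0$ it is $\xi=\lambda\theta$. So, for small $\rho$, the map $\lambda\theta\mapsto\xi$ is a homogeneous diffeomorphism of $\mathbb R^D\setminus\{0\}$ that depends smoothly on $(\rho,x,y)$. Away from $\xi=0$, the new amplitude and its $\rho$-derivative satisfy (5) uniformly in $\rho$. The part near $\xi=0$, separated by a smooth cutoff, has a compactly supported kernel that is smooth in $(\rho,x,y)$. Consequently, as operators from $H^\sigma$ to $H^{\sigma-\ell}$,

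$$\|A_\rho\|\le C,\qquad\|A_\rho-A_0\|\le C\rho.\tag{7}$$

Next we construct an approximate inverse. The interior of $\Theta^-$ contains a closed hemisphere, so there is a smooth real function $\omega$ supported in $\Theta^-$ with $\omega(\theta)+\omega(-\theta)=1$. Let $\chi$ be smooth, equal to 1 on $[-3,3]$, and supported in $[-7/2,7/2]$.

Using a fixed bounded extension operator, regard $F$ as a real function in $H^\nu(\mathbb R^D)$ with compact support in $\frac32U$. By density, it suffices to prove the estimates below for smooth $F$. Cutoffs in $x$ and $y$ that equal 1 on $\frac32U$ are understood whenever we use (6). Define

$$u(\theta,t)=\frac{2\chi(t)\omega(\theta)}{(2\pi)^D}\,\mathrm{Re}\int_0^\infty\!\!\int e^{i\lambda(t-\tau_\rho(y,\theta))}F(y)\,dy\,\lambda^{D-1}d\lambda,\qquad B_\rho F=\partial_t^2u.$$

Differentiate the double integral at most $D+2$ times in $(\theta,t)$. The result is a finite sum of similar integrals, each with an additional factor $\lambda^j$, $j\le D+2$, and a smooth factor depending on $(\rho,y,\theta)$. By Plancherel's theorem in $t$, the squared $L_2(\mathbb S\times\mathbb R)$-norm of each is $2\pi\langle A_\rho F,F\rangle$, for an operator (6) of order $D-1+2j\le2\nu$. Thus (7) gives

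$$\|B_\rho F\|_{H^D(\Omega)}\le C\|F\|_{H^\nu}.$$

For $x\in2U$, abbreviate $\tau=\tau_\rho(x,\theta)$ and $\phi(t)=\phi_\rho(x,\theta,t)$. For small $\rho$ we have $|\tau|<3$. Two integrations by parts give

$$\int[\phi(t)]_+\,\partial_t^2\big(\chi(t)e^{i\lambda t}\big)\,dt=e^{i\lambda\tau}\left(-\phi'(\tau)+\int_0^\infty e^{-i\lambda v}(\chi\phi'')(\tau-v)\,dv\right).$$

The integral on the right has order $-1$. Indeed, $j$ derivatives in $\lambda$ introduce a factor $v^j$, after which we can integrate by parts $j+1$ times. So the expression in parentheses has order 0. It equals 1 at $\rho=0$.

It follows that $T_\rho B_\rho F=2(2\pi)^{-D}\,\mathrm{Re}\,A_\rho F$ on $U$, where $A_\rho$ has order 0 and $A_0$ has amplitude $\omega(\theta)$. Since $F$ is real and $\omega(\theta)+\omega(-\theta)=1$, Fourier inversion gives $T_0B_0F=F$. By (7), $\|T_\rho B_\rho-I\|\le C\rho$ on $H^\nu(U)$. For small $\rho$, we may take $E_\rho=B_\rho(T_\rho B_\rho)^{-1}$. □

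We now construct the distribution of prototypes whose influences cancel.

**Lemma 5.5.** *There are a value $\rho>0$ for which Lemma 5.4 holds and a correctly signed measure $\mu_*$, supported where $\rho|t|\le0.08$, such that $T_\rho\mu_*=0$ on $U$ and*

$$\mu_*\le-\tfrac12\,d\theta\,dt\quad\text{on }\Theta^-\times[-4,4].$$

**Proof:** We begin with $\rho=0$. Let $\ell_\theta$ be Lebesgue measure on $\{\theta\}\times[-4,4]$, so that $T_0\ell_\theta=(\theta\cdot x+4)^2/2$. Set

$$\mu_1=K\int_{\Theta^+}\ell_\theta\,d\theta-\int_{\Theta^-}\ell_\theta\,d\theta.$$

For a large constant $K$, the quadratic $T_0\mu_1$ has a positive definite Hessian. Write the Hessian as $\sum_ia_i\theta_i\theta_i^{\mathsf T}$, with $a_i>0$ and $\theta_i\in\mathbb S$. Changing signs if necessary, we may take $\theta_i\in\Theta^-$. Then $\mu_2=\mu_1-\sum_ia_i\ell_{\theta_i}$ is correctly signed, and $T_0\mu_2$ is an affine function $v\cdot x+v_0$.

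The origin is an interior point of the convex hull of $\Theta^-$. So we can write $v+e=\sum_ic_i\theta_i'$ as a non-empty finite sum, with $c_i>0$ and $\theta_i'\in\Theta^-$. Choose $t_2\ge4$ so large that $t_1=t_2\sum_ic_i-v_0\ge4$.

Obtain $\mu_0$ from $\mu_2$ by adding mass 1 at $(e,-t_1)$ and mass $-c_i$ at each $(\theta_i',-t_2)$. On $U$,

$$T_0\mu_0=v\cdot x+v_0+(e\cdot x+t_1)-\sum_ic_i(\theta'_i\cdot x+t_2)=0.$$

Moreover, $\mu_0$ is correctly signed, and $\mu_0\le-d\theta\,dt$ on $\Theta^-\times[-4,4]$.

Now keep $\mu_0$ fixed and let $\rho$ be small. We have $T_\rho\ell_\theta=\int_{-4}^{\tau_\rho}\phi_\rho\,dt$, and $\phi_\rho$ is positive at each of the point masses. Hence $T_\rho\mu_0(x)$ is smooth in $(\rho,x)$ for $x\in\overline U$, and $\|T_\rho\mu_0\|_{H^\nu(U)}=O(\rho)$.

Since $\Omega$ has dimension $D$, Lemma 5.4 and the Sobolev embedding theorem give $\|E_\rho T_\rho\mu_0\|_\infty=O(\rho)$. For sufficiently small $\rho>0$, the measure $\mu_*=\mu_0-E_\rho T_\rho\mu_0$ has all the required properties. □

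The final step combines the pigeonhole principle with the Sauer–Shelah lemma, in the spirit of Elton [12].

**Theorem 5.6.** *If $\mathcal X\subseteq\mathbb R^D$ has non-empty interior and the Euclidean metric, with $D\ge2$, then $V(L)\ge cL^{2D/(D+3)}$ for large $L$.*

**Proof:** Fix $\rho$ and $\mu_*$ as in Lemma 5.5. Choose $n$ disjoint balls of radius $\eta=cn^{-1/D}$ in $U$, with centres $x_j$. Let $\varphi$ be a smooth function supported in $U$, with $\varphi(0)=1$. For $b\in\{-1,1\}^n$, put

$$F_b(x)=\sum_jb_j\varphi\left(\frac{x-x_j}\eta\right),\qquad\psi_b=E_\rho F_b.$$

Derivatives of $F_b$ of order $i$ are $O(\eta^{-i})$. Interpolating between integer orders gives $\|F_b\|_{H^\nu}\le C\eta^{-\nu}$, and so $\|\psi_b\|_{H^D}\le Cn^{\nu/D}$.

The Birman–Solomjak theorem [8] states that, on a compact smooth $D$-dimensional manifold and for $\sigma>D/2$, the unit ball of $H^\sigma$ can be covered by $2^j$ sup-norm balls of radius $Cj^{-\sigma/D}$. Apply it on $\mathbb S\times(\mathbb R/8\mathbb Z)$, with $\sigma=D$ and $j=\lfloor n/2\rfloor$. We obtain a family $\mathcal B$ of at least $2^{n/2}$ labelings such that

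$$\|\psi_b-\psi_{b'}\|_\infty\le Cn^{\nu/D-1}=Cn^{(D+3)/(2D)}\qquad(b,b'\in\mathcal B).$$

By the Sauer–Shelah lemma, $\mathcal B$ induces every labeling on a set $S$ of at least $n/10$ of the centres.

Given a labeling of $S$, choose $b,b'\in\mathcal B$ that induce it and its negative. Put

$$\psi=\tfrac12(\psi_b-\psi_{b'}),\qquad\mu=\psi+2\|\psi\|_\infty\,\mu_*.$$

By Lemma 5.5, $\mu$ is correctly signed. The function $T_\rho\mu=(F_b-F_{b'})/2$ equals the given labeling on $S$, and $\|\mu\|\le Cn^{(D+3)/(2D)}$. By (4) and Lemma 5.2, applied to the image of $\mu/\rho$ and the set $\rho S$,

$$V\big(Cn^{(D+3)/(2D)}\big)\ge n/10.\qquad\square$$

## 6. Optimal error bounds for prototype-based classifiers

We can now state the main result.

**Theorem 6.1.** *For metric spaces of diameter at most 1, the following hold.*

*(a) If $\mathcal X$ has dimension $D$, then, for large $L$,*
$$cL^{D/(D+1)}\le V(L)\le V^*(L)\le CL^{2D/(D+2)}.$$

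*(b) For every $D>0$, some compact space of dimension $D$ has exponent $2D/(D+2)$.*

*(c) A subset of $\mathbb R^D$ with non-empty interior has exponent $2D/(D+3)$ under the Euclidean norm, and exponent $D/(D+1)$ under any polyhedral norm.*

*(d) If $D$ is a positive integer and $D/(D+1)\le\alpha\le2D/(D+2)$, then some compact space of dimension $D$ has exponent $\alpha$.*

**Proof:** Parts (a) and (b) follow from Theorems 4.2, 5.1 and 5.3. Part (c) follows from Theorems 4.3, 4.5, 5.1 and 5.6. (When $D=1$, the Euclidean norm is polyhedral and the two exponents agree.)

For (d), let $\mathcal X_1$ be the space of Theorem 5.3 with dimension $2\alpha/(2-\alpha)\le D$. It has exponent $\alpha$. Let $\mathcal X_2=[0,1]^D$ with the sup-norm. Form their disjoint union, with all distances between the two parts equal to 1. The union has dimension $D$ and inherits the lower bound from $\mathcal X_1$.

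For the upper bound, consider the points of a shattered set in each part separately. Cones centred in one part vanish on the other. So the proof of Theorem 4.5 bounds the number of points in $\mathcal X_2$ by $CL^{D/(D+1)}$. The proofs of Lemma 4.1 and Theorem 4.2 bound the number in $\mathcal X_1$ by $CL^\alpha$, if we define types using $\Pi^\pm\cap\mathcal X_1$ and set $d(p,\emptyset)=1$. □

The exponent has the following meaning for learning.

**Corollary 6.2.** *Suppose that $\mathcal X$ has exponent $\alpha>0$.*

*(i) For every $P$, $m$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $\Pi$ and every $\gamma\in(0,|\Pi|]$, with $L=R(\Pi)/\gamma$,*

$$\mathrm{er}_P(h_\Pi)\le3\,\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)+\frac Cm\left(L^\alpha\ln^2(2mL)+\ln\frac1\delta\right).$$

*This bound also holds with $\alpha=2D/(D+2)$ on every space of dimension $D$.*

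*(ii) For large $L$ and $m\ge V(L)$, there is an $L$-separable $P$ such that, with probability at least $3/4$, some $\Pi$ and $\gamma$ with $R(\Pi)/\gamma=L$ satisfy*

$$\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)=0,\qquad\mathrm{er}_P(h_\Pi)\ge cL^\alpha/m.$$

*(iii) For large $L$ and all $m\ge1$,*

$$c\min(1,L^\alpha/m)\le\mathcal E(m,L)\le C\min(1,L^\alpha/m).$$

**Proof:** Part (i) follows from Theorem 3.1(i) and the upper bounds on $V^*$, since $L\ge1$. The upper bound in (iii) follows from Theorem 3.1(ii).

Let $n=V(L)\le m$, and take $n$ points that are $L$-shattered with witness zero. Give $n-1$ of them probability $1/(8m)$ each, and give the remaining probability to the last. Any fixed labeling of the points defines an $L$-separable distribution.

On average, at most $(n-1)/8$ of the first $n-1$ points appear in the sample. By Markov's inequality, with probability at least $3/4$ the unseen points have total probability at least $(n-1)/(16m)$. Some member of $\mathcal G$ is correct with margin $1/L$ on the seen points and wrong on all the unseen ones. This proves (ii).

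If the labeling is chosen uniformly at random, any algorithm errs on each unseen point with probability $1/2$. This gives the lower bound in (iii) for $m\ge n$. The case $m<n$ follows because $\mathcal E(m,L)$ is non-increasing in $m$. □

Our constructions do not rely on an excessive number of prototypes. To shatter $n=O(L^2)$ points, they use $1\le\gamma\le n$ and $|\Pi|\le R(\Pi)\le nL=O(L^3)$. So the exponents cannot be lowered by allowing factors that are powers of $\ln|\Pi|$ or $\ln R(\Pi)$, such as those in [4].

We can now compare these results with the earlier ones. The bound of [4, Theorem 5.1] has exponent $D$. The cones have sup-norm covering numbers $O(\eta^{-(D+1)})$, so the convex hull theorems of [6, 9] give the entropy exponent $2(D+1)/(D+3)$. Both are strictly larger than $2D/(D+2)$, for every $D>0$. In three dimensions, for example, the earlier exponents are $3$ and $4/3$. The correct values are $6/5$ for the worst metric, $1$ for the Euclidean norm, and $3/4$ for a polyhedral norm.

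## 7. Conclusions

We have determined the optimal power of $R/\gamma$ in error bounds for sphere-of-influence classifiers on Euclidean domains, on domains with a polyhedral norm, and in the worst case over metric spaces of a given dimension. The Euclidean norm can be approximated arbitrarily well by polyhedral norms, and yet their exponents differ when $D\ge2$. The growth rate of the covering numbers therefore does not determine the difficulty of learning these classifiers.

Logarithmic factors remain between the uniform bounds in Corollary 6.2(i) and (ii), and we have not tracked the dependence of the constants on $D$. The lower bounds do not exclude better guarantees when the prototypes are few or are required to be sample points. It would also be interesting to find the exponents of other norms, in particular the remaining $\ell_p$ norms.
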